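# How much tail dependence can a Gaussian TailCoR hide?

Claude

*Autonomous unpublished manuscript*

**Abstract.** TailCoR measures co-movement through interquantile ranges of projections. Suppose that, for a pair of variables with continuous margins, it takes the Gaussian value for correlation $\rho\in(-1,1)$ at every probability level and every projection angle. We show that the tail dependence coefficient must be zero if $\rho<1/2$, and can be any number in $[0,1]$ if $\rho>1/2$. For margins with balanced tails we also find the exact range of the Ledford–Tawn coefficient. Its endpoints come from the Reuleaux triangle. All the examples have a single mode, and their marginal quantiles can be made arbitrarily close to normal ones.

## 1 Introduction

### Empirical motivation

A risk manager needs to know whether two assets suffer their largest losses together. Babić, Ley, Ricci and Veredas (2020) propose TailCoR for this purpose. For elliptical distributions they factor it into a linear and a nonlinear component, and the nonlinear component equals one in the Gaussian case.

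It is tempting to read a Gaussian value as evidence against tail dependence. We ask how far this reading survives without ellipticity. We give TailCoR the most favourable setting, in which it is known without error at all levels and all angles.

### Literature review

The laws of all projections determine a distribution (Cramér and Wold, 1936), and finitely many suffice within the elliptical family (Fraiman, Moreno and Ransford, 2022). Interquantile ranges carry less information. Bellini, Fadina, Wang and Wei (2022, Proposition 2 and Remark 3) observe that they determine a symmetric univariate law but not an asymmetric one. Liu, Liu and Teng (2025) bound the interquantile range of a sum given its margins. Our question goes the other way: the ranges are given and the dependence is to be bounded.

Balkema and Nolde (2010) and Nolde (2014) relate tail dependence to the limiting shape of a light-tailed sample cloud. We use their point of view. For links between quantiles of projections and convex geometry, see Nagy, Schütt and Werner (2019). We know of no earlier description of the tail dependence compatible with a full set of interquantile ranges.

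### This paper

A Gaussian TailCoR forces the convex limiting shapes of the whitened distribution to have constant width. At a corner of such a set, the outer normals span at most $60$ degrees. Tail dependence requires the directions of both assets to be normals at one corner, and the cosine of the angle between these directions is $\rho$. This explains the threshold $1/2$.

The main work is to show that this obstruction is sharp. The laws of the projections cannot be prescribed freely, since the $k$th moment must be a homogeneous polynomial of degree $k$ in the direction, for every $k$. We first build a density whose ranges are slightly too large. We then remove the excess through the quadratic effect of small, fast oscillations. This device is borrowed from Nash's (1954) work on isometric embeddings, and the use of high-order error cancellation within it goes back to Källén (1978).

Section 2 states the results, Section 3 compares the two tails, and Section 4 concludes. Appendix P contains the proofs and Appendix T gives numerical values.

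## 2 TailCoR at its Gaussian values

### 2.1 Definition

Let $\mathrm Q^\xi$ denote the $\xi$th quantile and let $\mathrm{IQR}^\xi=\mathrm Q^\xi-\mathrm Q^{1-\xi}$. Let $\Phi$ be the standard normal distribution function. For a pair $(X_1,X_2)$ and a fixed $\tau\in(1/2,1)$, put $Y_j=(X_j-\mathrm Q_j^{0.5})/\mathrm{IQR}_j^\tau$. With the Gaussian normalisation of Babić et al., TailCoR at level $\xi$ and angle $\phi$ is
$$\mathrm{TailCoR}^{\xi}(\phi)=\frac{\Phi^{-1}(\tau)}{\Phi^{-1}(\xi)}\,\mathrm{IQR}^{\xi}(Y_1\cos\phi+Y_2\sin\phi).$$
For a Gaussian pair with correlation $\rho\in(-1,1)$ it equals $\sqrt{1+\rho\sin2\phi}$, whose maximum is $\sqrt{1+|\rho|}$. Up to the scales of the margins, having these values for all $\xi$ and $\phi$ is the identity in the following assumption.

**N1** The margins are continuous and, for all real $a,b$ and all $\xi\in(1/2,1)$,
$$\mathrm{IQR}^\xi(aX_1+bX_2)=2\Phi^{-1}(\xi)\sqrt{a^2+2\rho ab+b^2}.$$

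From now on $\rho$ is the parameter in N1. It need not be exactly the Pearson correlation. Some results also use a condition on the margins.

**N2** For $j=1,2$, $\mathrm Q_j^\xi/\Phi^{-1}(\xi)\to1$ as $\xi\to1$.

Given N1, this says that the upper and lower quantiles of each margin are asymptotically balanced. Our examples satisfy more.

**Definition 1** A pair is *$\varepsilon_0$-regular* if it has a positive $C^2$ density with exactly one critical point, and $|\mathrm Q_j^\xi-\Phi^{-1}(\xi)|\le\varepsilon_0$ for $j=1,2$ and all $\xi\in(0,1)$.

Write $J(p)=P(X_1>\mathrm Q_1^{1-p},\,X_2>\mathrm Q_2^{1-p})$. The tail dependence coefficient and the coefficient of Ledford and Tawn (1996), in its logarithmic form, are
$$\lambda=\lim_{p\to0}\frac{J(p)}p,\qquad \eta=\lim_{p\to0}\frac{\log p}{\log J(p)}.$$
A Gaussian pair has $\lambda=0$ and $\eta=(1+\rho)/2$. Changing the sign of both variables gives the corresponding statements for the lower tail.

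We use the angles
$$\alpha=\tfrac12\arccos\rho,\qquad\gamma=\max(\alpha-\pi/6,\,0).$$
Thus $\gamma>0$ exactly when $\rho<1/2$.

### 2.2 The threshold for tail dependence

**Theorem 1**

(a) If $\rho<1/2$, then N1 implies $J(p)\le p^{1/\cos^2\gamma+o(1)}$. In particular, $\lambda=0$.

(b) If $\rho>1/2$, then for every $\lambda_0\in[0,1]$ and $\varepsilon_0>0$ there is an $\varepsilon_0$-regular pair that satisfies N1 and has $\lambda=\lambda_0$.

**Proof** In Appendix P.

Part (a) requires no symmetry and no density. Part (b) shows that above the threshold, no choice or combination of levels and angles lets TailCoR distinguish a Gaussian pair from one with complete tail dependence.

### 2.3 The range of the Ledford–Tawn coefficient

Define
$$\eta_{\max}=(2\cos\gamma-1)^2,\qquad \eta_{\min}=(1+2\cos\alpha-2\cos\gamma)^2 .$$

**Theorem 2** Under N1–N2, every limit point of $\log p/\log J(p)$ as $p\to0$ lies in $[\eta_{\min},\eta_{\max}]$. Conversely, for every $\varepsilon_0>0$, each point of this interval is the coefficient $\eta$ of an $\varepsilon_0$-regular pair satisfying N1.

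**Proof** In Appendix P.

For example, suppose that TailCoR is identically one, as it is for independent normal variables, and that N2 holds. Then $\eta$ can be anything from about $0.233$ to about $0.868$, whereas independence gives $0.5$.

### 2.4 Sets of constant width

Let $u_\theta=(\cos\theta,\sin\theta)$. Define the whitened vector $V$ by $X_1=u_\alpha\cdot V$ and $X_2=u_{-\alpha}\cdot V$.

A compact convex set $K$ has support function $h_K(\theta)=\max_{x\in K}u_\theta\cdot x$. It has *constant width 2* if $h_K(\theta)+h_K(\theta+\pi)=2$ for all $\theta$. If the origin is interior to $K$, write $\|x\|_K=\min\{t\ge0:x\in tK\}$. Our examples come from the following result.

**Theorem 3** Let $K$ have constant width 2, contain the origin in its interior, and satisfy $h_K(\pm\alpha)=1$. For every $\varepsilon_0>0$ there is an $\varepsilon_0$-regular pair satisfying N1 such that the density $f$ of $V$ obeys
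$$-\log f(x)\sim\tfrac12\|x\|_K^2\qquad(|x|\to\infty).$$

**Proof** In Appendix P.

## 3 Downside and upside dependence under asymmetry

Let $\eta^+$ and $\eta^-$ be the Ledford–Tawn coefficients of $(X_1,X_2)$ and $(-X_1,-X_2)$.

**Corollary 1** Under N1–N2, if both coefficients exist, then
$$\sqrt{\eta^+}+\sqrt{\eta^-}\le\sqrt{2(1+\rho)}.$$
Equality is attained for every value of $\eta^+$ in $[\eta_{\min},\eta_{\max}]$.

**Proof** In Appendix P.

Dependence stronger than Gaussian in one tail therefore forces dependence weaker than Gaussian in the other.

The downside and upside TailCoRs of Babić et al. measure each tail from the median, and these one-sided ranges do detect our examples. Indeed, if they all take their Gaussian values, then every projection is normal and the pair is Gaussian.

## 4 Conclusions

A TailCoR that is Gaussian at all levels and angles excludes tail dependence when $\rho<1/2$. It places no restriction on $\lambda$ when $\rho>1/2$. At $\rho=1/2$ we attain $\eta=1$, but we do not know whether $\lambda>0$ is possible.

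These are identification results for the bivariate Gaussian benchmark. The dependence in our examples appears far in the tails, at levels that we have not quantified. Their margins are arbitrarily close to normal, and we have not shown that they can be exactly normal.

## Appendix P: proofs

Write $\bar\Phi=1-\Phi$, $\varphi=\Phi'$ and $u_\theta^\perp=u_{\theta+\pi/2}$. Let $q(\theta,z)$ be the $\Phi(z)$-quantile of $u_\theta\cdot V$. The identity in N1 becomes
$$q(\theta,z)-q(\theta,-z)=2z.\tag{1}$$
By monotonicity, (1) makes $q$ 2-Lipschitz in $z$. Whenever $q$ is continuous in $z$, we have $q(\theta+\pi,z)=-q(\theta,-z)$.

A set of constant width 2 is strictly convex and has diameter 2. Its support function has a Lipschitz derivative and satisfies $0\le h+h''\le2$ (see Martini, Montejano and Oliveros, 2019).

### P.1 Proof of the bounds

Put $S(K)=\max_{x\in K}\min(u_\alpha\cdot x,\,u_{-\alpha}\cdot x)$.

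**Lemma 1** Let $K$ have constant width 2. For $x\in K$,
$$\sum_\pm\big(h_K(\pm\alpha)-u_{\pm\alpha}\cdot x\big)\ge4(1-\cos\gamma).\tag{2}$$
If $h_K(\pm\alpha)=1$, then $\sqrt{\eta_{\min}}\le S(K)\le\sqrt{\eta_{\max}}$.

**Proof** For $t\in[0,1]$ let $w_t=tu_\alpha+(1-t)u_{-\alpha}$ and
$$F(t)=\min_y\big\{|tu_\alpha-y|+|(1-t)u_{-\alpha}+y|+|y|\big\}.$$
Take $a_\pm\in K$ with $u_{\pm\alpha}\cdot a_\pm=h_K(\pm\alpha)-2$, and put $b_\pm=x-a_\pm$. The vectors $b_+$, $b_-$ and $b_+-b_-$ have length at most 2. For every $y$,
$$tu_\alpha\cdot b_++(1-t)u_{-\alpha}\cdot b_-=(tu_\alpha-y)\cdot b_++((1-t)u_{-\alpha}+y)\cdot b_-+y\cdot(b_+-b_-).$$
Hence
$$w_t\cdot x\le t\,h_K(\alpha)+(1-t)h_K(-\alpha)-2+2F(t).\tag{3}$$

We claim that $F(t)-|w_t|\le\cos\gamma-\cos\alpha$. If $\gamma=0$, this follows from $F\le1$ and $|w_t|\ge\cos\alpha$.

Let $\gamma>0$. Then $F$ is the Fermat–Torricelli minimum for a triangle whose sides $t$ and $1-t$ enclose the angle $\pi-2\alpha<2\pi/3$. For sides $a,b$ enclosing an angle $\omega$, the square of this minimum is $a^2+b^2-2ab\cos(\omega+\pi/3)$, provided no angle exceeds $2\pi/3$. In that case, with $k=4t(1-t)$,
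$$F(t)-|w_t|=\sqrt{1-k\sin^2\gamma}-\sqrt{1-k\sin^2\alpha}.$$
This increases in $k\le1$, which gives the claim.

If the angle at $tu_\alpha$ exceeds $2\pi/3$, the minimum is at that vertex and $F(t)-|w_t|=t$. Increase $t$ until this angle equals $2\pi/3$, where the previous case applies. The other vertex is symmetric, so the claim holds.

Taking $t=1/2$ in (3) gives (2) and the upper bound on $S(K)$. If $h_K(\pm\alpha)=1$, apply (3) to $-K$ and use constant width:
$$\max_{x\in K}w_t\cdot x\ge2|w_t|+1-2F(t)\ge\sqrt{\eta_{\min}}.$$
By the minimax theorem, the minimum over $t$ of the left side is $S(K)$. Q.E.D.

Partition the plane into unit squares. Call a square *heavy* at level $z$ if $V$ falls in it with probability at least $\bar\Phi(z+1)$. Let $\mathcal A_z$ be the set of centres of the heavy squares.

**Lemma 2** Under N1, for large $z$, the squares that are not heavy have total probability less than $\bar\Phi(z)$. Moreover, $|\max_{x\in\mathcal A_z}u_\theta\cdot x-q(\theta,z)|\le5$ for all $\theta$.

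**Proof** Since $q$ is Lipschitz, a box of side $O(z)$ contains all the probability except $4\bar\Phi(z+1)$. The squares that are not heavy therefore carry $O(z^2)\bar\Phi(z+1)=o(\bar\Phi(z))$. In particular, $\{u_\theta\cdot x\ge q(\theta,z)\}$ meets a heavy square. On the other hand, no heavy square fits inside $\{u_\theta\cdot x>q(\theta,z+2)\}$, and $q(\theta,z+2)\le q(\theta,z)+4$. Q.E.D.

Every sequence $z\to\infty$ thus has a subsequence along which $\mathcal A_z/z$ converges in Hausdorff distance to a compact set $\mathcal A$. Its convex hull $K$ has $h_K=\lim q(\cdot,z)/z$, so $K$ has constant width 2. Strict convexity gives $\partial K\subset\mathcal A$. It suffices to argue along such subsequences.

**Proof of Theorem 1(a)** Let $\cos\gamma<c<1$. If $u_{\pm\alpha}\cdot V>q(\pm\alpha,cz)$ for both signs, the Lipschitz bound gives
$$\sum_\pm\big(q(\pm\alpha,z)-u_{\pm\alpha}\cdot V\big)\le4(1-c)z.$$
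By (2), $V$ then lies in no heavy square, for large $z$. Hence $J(\bar\Phi(cz))\le\bar\Phi(z)=\bar\Phi(cz)^{1/c^2+o(1)}$. Let $c\downarrow\cos\gamma$. Q.E.D.

**Proof of the bounds in Theorem 2 and Corollary 1** By N2, $h_K(\pm\alpha)=1$ and $q(\pm\alpha,cz)/z\to c$ for $c>0$.

If $c>S(K)$, the joint exceedance region at level $cz$ eventually misses every heavy square. Then $J(\bar\Phi(cz))\le\bar\Phi(z)$.

If $0<c<S(K)$, the region eventually contains a heavy square, because the maximum defining $S(K)$ is attained on $\partial K$. Then $J(\bar\Phi(cz))\ge\bar\Phi(z+1)$.

Lemma 1 now gives the bounds in Theorem 2. If $\eta^\pm$ exist, the same argument gives $\sqrt{\eta^\pm}=S(\pm K)$. Finally,
$$S(K)+S(-K)\le(h_K(0)+h_K(\pi))\cos\alpha=2\cos\alpha=\sqrt{2(1+\rho)}.$$
Q.E.D.

### P.2 An approximate solution

Fix $K$ as in Theorem 3 and an integer $M\ge3$. Let $R$ be a large parameter. Constants never depend on $R$. Only finitely many derivative orders and exponents are needed in the end, so $R$ can be chosen last.

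Put $\langle s\rangle=R\,\varpi(s/R)$. Here $\varpi$ is smooth, even and nondecreasing on $[0,\infty)$, with $\varpi=1$ on $[0,4]$ and $\varpi(t)=t$ for $t\ge5$. Thus $\langle s\rangle\asymp R+|s|$.

The symbol $\partial^k$ denotes any partial derivative of order $k$. For functions of $(\theta,s)$ we use three conventions.

- $F\prec G$, or $F=O_\prec(G)$, means $|F|\le C_\epsilon\langle s\rangle^\epsilon G$ for every $\epsilon>0$.
- $F$ is *negligible* if $F\prec\langle s\rangle^{-k}$ for all $k$.
- $F$ is *tame* if $\partial^kF\prec\langle s\rangle^{3k/4}$ for all $k\ge0$.

We need two standard inequalities. The first is interpolation of supremum norms on a unit box:
$$\|\partial^jF\|\le C_k\big(l^{-j}\|F\|+l^{k-j}\max\|\partial^kF\|\big),\qquad j<k,\quad 0<l\le1.\tag{4}$$
It shows that a tame $F\prec\langle s\rangle^{-m}$ satisfies $\partial^jF\prec\langle s\rangle^{-m+3j/4}$. The second follows from Taylor's formula: if $F\ge0$ and $F''\le B$ on $[s-l,s+l]$, then
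$$|F'(s)|\le F(s)/l+Bl/2.\tag{5}$$

For a positive density with finite mean, define $L(\theta,z)=\int_z^\infty q(\theta,s)\varphi(s)\,ds$ and the *excess*
$$E(\theta,z)=\frac{L(\theta,z)+L(\theta+\pi,z)}{2\varphi(z)}-1=\frac1{2\varphi(z)}\int_z^\infty[q(\theta,s)-q(\theta,-s)-2s]\varphi(s)\,ds.\tag{6}$$
The excess is even in $z$ and $\pi$-periodic in $\theta$. Identity (1) is equivalent to $E\equiv0$.

For a density $f_n$ we write $q_n,L_n,E_n$, and put $x_n(\theta,z)=q_nu_\theta+(\partial_\theta q_n)u_\theta^\perp$. Let $\Gamma_z$ be the curve $x_0(\cdot,z)$. Note that $\Gamma_{-z}=\Gamma_z$.

**Lemma 3** There is a number $a$, independent of $M$, such that for large $R$ some smooth positive density $f_0$ has the following properties.

1. $c\le\partial_zq_0\le3$ for a constant $c>0$, $|q_0|\le C\langle z\rangle$, and $|\partial^kq_0|\le C_k\langle z\rangle^k$ for $k\ge1$.
2. $f_0(x)\ge\langle z\rangle^{-a}\varphi(z)$ whenever $\operatorname{dist}(x,\Gamma_z)\le\langle z\rangle^{-a}$.
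3. $3/4\le\langle z\rangle^ME_0\le5/4$.
4. $|q_0(\pm\alpha,z)-z|\le C(\log R)/R$, and $-\log f_0(x)\sim\|x\|_K^2/2$.
5. On $|x|\ge R/2$, $|\nabla f_0|\ge f_0$. On $|x|\le R/2$, $\nabla\log f_0=O(R)$ and $\nabla^2\log f_0=-I+o(1)$ as $R\to\infty$.

**Proof**

*Step 1: nested sets of constant width.* For $s\ge R$, convolve $h_K$ with a fixed smooth even probability kernel, rescaled to have support $[-1/\log s,1/\log s]$. Add the linear function of $u_\theta$ that restores the value 1 at $\pm\alpha$, and call the result $h^s$.

Choose a smooth nondecreasing $\kappa$ that is 0 on $[0,4]$, is eventually 1, and satisfies $t\kappa'(t)\le\min h_K$. Put
$$H(\theta,s)=s\big[1+\kappa(s/R)(h^s(\theta)-1)\big],\qquad r=(H+H_{\theta\theta})/s.$$
Then $H(\cdot,s)$ is the support function of a set $K_s$ of constant width $2s$. This set is a centred disc for $s\le4R$, and $K_s/s\to K$. Also,
$$H(\pm\alpha,s)=s,\qquad 0\le r\le2,\qquad r(\theta,s)+r(\theta+\pi,s)=2.$$

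Since $|h_K-1|\le1-\min h_K$, we have $H_s\ge(\min h_K)^2-O(1/\log R)$. Hence $c\le H_s\le2$. Moreover $|H_{s\theta}|\le C$ and $\partial_\theta^i\partial_s^jH\prec\langle s\rangle^{1-j}$.

The boundary of $K_s$ is parametrised by $P(w,s)=H(w,s)u_w+H_\theta(w,s)u_w^\perp$, and $\partial_wP=sr\,u_w^\perp$. For $|w-\theta|\le\pi$ this gives
$$D(\theta,w,s):=H(\theta,s)-u_\theta\cdot P(w,s)=s\int_\theta^wr(\vartheta,s)\sin(\vartheta-\theta)\,d\vartheta\ge0.\tag{7}$$
Define the level $\ell(x)$ by $x\in\partial K_{\ell(x)}$. Then $\ell(x)\sim\|x\|_K$ at infinity.

*Step 2: a family of densities.* Fix $\sigma_*\ge0$. Put $\sigma(s)=\sigma_*/\langle s\rangle$ if $\sigma_*>0$, and $\sigma(s)=1/(\langle s\rangle\log\langle s\rangle)$ if $\sigma_*=0$. Let $\mathcal N_{w,s}$ be the normal density with mean $P(w,s)$ and covariance $\sigma(s)^2I$. Consider
$$f_\beta=\int_0^\infty\!\!\int_0^{2\pi}b\,\mathcal N_{w,s}\,dw\,ds+c_\beta f_*,\qquad b(w,s)=\frac s{2\pi}e^{\beta(w,s)-s^2/2}.\tag{8}$$
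Here $f_*$ is a fixed smooth density supported in the unit disc, and $c_\beta$ makes the total mass one.

Let $\nu^2=(1+R^{-M})^2-\sigma(0)^2$. Put $\beta_0=s^2(1-\nu^{-2})/2-2\log\nu$ for $s\le4R$, and cut it off smoothly so that it vanishes for $s\ge5R$. This function is bounded and tame. Call $\beta$ *admissible* if it is tame, is $O(\log\langle s\rangle)$, and equals $\beta_0$ wherever $s\le R$ or $r(w,s)\le1/2$.

For admissible $\beta$, the part $s\le R$ of (8) agrees with the corresponding representation of $N(0,(1+R^{-M})^2I)$. The two densities therefore differ by $O(e^{-R^2/3})$, with all derivatives. So do the distribution functions of their projections.

It follows that $f_\beta>0$. Also, with all derivatives and up to negligible errors,
$$\log f_\beta\ \text{is this Gaussian log-density on }|x|\le R/2,\qquad q=(1+R^{-M})z\ \text{ on }|z|\le R/2.\tag{9}$$

*Step 3: localisation.* For $y\ge R/4$ put
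$$\Sigma(\theta,y)=e^{y^2/2}\!\int_{u_\theta\cdot x>H(\theta,y)}\!f_\beta=\iint\frac s{2\pi}e^{\beta}e^{(y^2-s^2)/2}\,\Phi(\Xi)\,dw\,ds,$$
where $\Xi=[H(\theta,s)-H(\theta,y)-D]/\sigma(s)$. We have
$$e^{(y^2-s^2)/2}\Phi(\Xi)\le Ce^{-y|s-y|}.\tag{10}$$
This is immediate for $s\ge y$. For $s<y$, the logarithm of the left side is at most $y(y-s)-c\langle s\rangle^2(y-s)^2$. Use $\langle s\rangle\ge cy$ when $s\ge y/2$, and $\langle s\rangle\ge R$ otherwise.

Conversely, $\Xi\ge0$ when $1/y\le s-y\le2/y$ and $|w-\theta|\le c/y$, for small $c$. Thus $\log\Sigma=O(\log y)$.

For small $\epsilon>0$, define the window
$$\Omega=\{(w,s):|s-y|\le y^{\epsilon-1},\ D\le y^{2\epsilon-1}\}.$$
The integral outside $\Omega$ is negligible, even after multiplying the integrand by a polynomial in $y$ and $s$. If the first condition fails, this follows from (10). If only the second fails, then $\Xi\le-cy^{2\epsilon}$.

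The same argument applies to the density at a point $x=P(w_0,y)$, because $|x-P(w,s)|\ge c(y-s)$ for $s<y$. In the window, $D$ is replaced by $|x-P(w,s)|$. For the lower bound, integrate over $|w-w_0|,|s-y|\le y^{-3}$. Together with (9), this gives
$$|\log f_\beta(x)+\ell(x)^2/2|\le C\log\langle\ell(x)\rangle\quad\text{for all }x.\tag{11}$$
The constants in (11) and in the bound on $\log\Sigma$ depend on $\beta$ only through $\sup|\beta|/\log\langle s\rangle$.

*Step 4: $\log\Sigma$ is tame.* A smooth cutoff discards $s\le y/2$, whose contribution is negligible with all derivatives. In the rest of the integral we differentiate with $s-y$ held fixed. We may also hold either $w$ or $w-\theta$ fixed. We claim that one of these choices gives, on $\Omega$,
$$\partial^kD=O(y^{-1+3k/4+C\epsilon}).\tag{12}$$

Since $D\ge0$ and $D_{ss}\prec1/y$, inequality (5) with $l=1$ proves (12) for $D_s$. The bounds $\partial_\theta^i\partial_s^jD\prec y^{1-j}$ cover all remaining derivatives except $D_\theta$ and $D_{\theta\theta}$. For these there are two cases.

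- Suppose $r(\theta,y)\ge y^{-1/2}$. By (7), $D\ge cy^{1/2}\min(|w-\theta|,y^{-1/2-\epsilon})^2$. So $|w-\theta|^2\le Cy^{-3/2+2\epsilon}$ on $\Omega$. Hold $w-\theta$ fixed. By (7) again, every $\theta$-derivative of $D$ is $O_\prec(y|w-\theta|^2)$, which suffices.
- Suppose $r(\theta,y)<y^{-1/2}$. Hold $w$ fixed. Then $D_{\theta\theta}=sr(\theta,s)-D$, which is $O(y^{1/2})$ on $\Omega$. It is at most $Cy^{1/2}$ within distance $y^{-3/4}$ of $\theta$. Inequality (5) with $l=y^{-3/4}$ gives $D_\theta=O(y^{-1/4+2\epsilon})$.

This proves (12). All derivatives of $H(\theta,s)-H(\theta,y)$ are $O_\prec(|s-y|)$, so $\partial^k\Xi=O(y^{3k/4+C\epsilon})$ on $\Omega$. Also $|\Phi^{(j)}(\Xi)|\le C_j(1+|\Xi|)^j\Phi(\Xi)$. Differentiating under the integral and using Step 3 gives $\partial^k\Sigma\prec y^{3k/4}\Sigma$. Hence $\log\Sigma$ is tame.

For $z\ge R/3$ write $q(\theta,z)=H(\theta,y)$. Then
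$$y-z=\frac{2\log\Sigma(\theta,y)-2\log(e^{z^2/2}\bar\Phi(z))}{y+z}.$$
The right side is $O((\log z)/z)$, and its derivatives of order $k$ in $(\theta,y,z)$ are $O_\prec(z^{-1+3k/4})$. Rescale all variables by $z^{3/4}$ and apply the implicit function theorem. The same bounds follow for $y-z$ as a function of $(\theta,z)$. With (9), we obtain
$$\langle z\rangle(q-H)\ \text{is tame and is }O(\log\langle z\rangle)\quad\text{on }z\ge0.\tag{13}$$
Properties 1 and 4 follow from (11) and (13), for every admissible $\beta$.

*Step 5: adjusting the widths.* Put $\delta(z)=\langle z\rangle^{-M}$ and, for $z\ge0$,
$$W(\theta,z)=q(\theta,z)+q(\theta+\pi,z)-2z-2\big(z\delta(z)-\delta'(z)\big).$$
By (13), $\langle z\rangle W$ is tame and is $O(\log\langle z\rangle)$. Suppose that $\langle z\rangle W\prec\langle z\rangle^{-m}$ for some $m\ge0$.

Choose a smooth $g$ with $g=0$ on $[0,1/2]$ and $g(t)+g(2-t)=1$. Choose a smooth $\iota$ with $\iota=0$ on $[0,1]$ and $\iota=1$ on $[2,\infty)$. Replace $\beta$ by the admissible function $\beta+\psi$, where
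$$\psi(w,s)=-g(r(w,s))\,\iota(s/R)\,\frac{sW(w,s)}{H_s(w,s)}.$$
By (4), $\partial\psi\prec\langle s\rangle^{-m+3/4}$. We show that $\psi$ is almost constant on $\Omega$.

- If $r(\theta,y)\ge1/4$, then (7) gives $|w-\theta|\le Cy^{\epsilon-1}$ on $\Omega$. Hence $\psi(w,s)=\psi(\theta,y)+O(y^{-m-1/4+C\epsilon})$.
- If $r(\theta,y)<1/4$, then $r(w,s)<1/2$ on $\Omega$. Otherwise $r\ge1/4$ on an arc of length $y^{-\epsilon}$ between $\theta$ and $w$, and (7) gives $D\ge cy^{1-2\epsilon}$. Hence $\psi(w,s)=\psi(\theta,y)=0$.

So $\log\Sigma$ changes by $\psi(\theta,y)+O_\prec(y^{-m-1/4})$. The log tail probability $-y^2/2+\log\Sigma$ has $y$-derivative $-y+O_\prec(y^{3/4})$. Therefore $q$ changes by
$$H_s\psi/z+O_\prec(z^{-m-5/4})=-g(r)\,\iota(z/R)\,W+O_\prec(z^{-m-5/4})$$
for $z\ge R/3$. Adding the changes at $\theta$ and $\theta+\pi$, the new $W$ is $(1-\iota)W+O_\prec(\langle z\rangle^{-m-5/4})$.

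Start from $\beta_0$ and $m=0$. Initially $W$ is negligible on $[0,3R]$, since $f_{\beta_0}$ is within $e^{-7R^2}$ of the Gaussian of Step 2 in total variation. By localisation, each replacement shortens this interval by at most 1. Thus $(1-\iota)W$ stays negligible, and each replacement increases $m$ by $1/4$.

After $4(M+1)$ replacements, $|W|\le\langle z\rangle^{-M-1}$ for large $R$. Let $f_0$ be the resulting density. Since $(z\delta-\delta')\varphi=-(\delta\varphi)'$, formula (6) gives $E_0=\delta(1+O(1/R))$. This is property 3.

The first $\psi$ is bounded by $C\log\langle s\rangle$ with $C$ independent of $M$. The later ones are $O_\prec(\langle s\rangle^{-1/4})$. Hence, for $R$ large in terms of $M$, the constant in (11) does not depend on $M$.

*Step 6: property 2.* For $|z|\le R/3$ use (9). Let $z\ge R/3$. Differentiating the definition of the quantile in $\theta$ shows that $x_0(\theta,z)$ is the mean of $f_0$ conditioned on the line $u_\theta\cdot x=q_0(\theta,z)$. The integral of $f_0$ over this line is $\varphi(z)/\partial_zq_0\ge\varphi(z)/3$.

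Put $z'=z+C_1(\log z)/z$. By (11), for large $C_1$, the integral of $(1+|x|)f_0$ over the part of the line outside $K_{z'}$ is at most $z^{-5}\varphi(z)$. By convexity, $x_0$ is within $z^{-4}$ of $K_{z'}$.

The $z^{-4}$-neighbourhood of $\Gamma_z$ therefore lies in $K_{z'+1/z}$. There (11) gives $f_0\ge\langle z\rangle^{-a}\varphi(z)$, for some $a\ge5$ independent of $M$.

*Step 7: property 5.* Inside the disc use (9). Let $x=P(w_0,y)$ with $y\ge R/2$. On the window for the density at $x$, we have $|P(w,s)-P(w_0,s)|\le Cy^{2\epsilon-1}$.

The set $K_s$ lies between concentric discs of radii $cs$ and $2s$. So one of the two boundary arcs joining these points has length $\int sr\,d\vartheta\le Cy^{2\epsilon-1}$. By (5), $|\partial_s(sr)|\le sr+O_\prec(1/y)$. Integrating over that arc gives
$$P_s(w,s)=e+O(y^{3\epsilon-1}),\qquad e:=P_s(w_0,y).$$
Consequently $e\cdot\nabla_x\mathcal N_{w,s}=-\partial_s\mathcal N_{w,s}+O(y^{C\epsilon})\mathcal N_{w,s}$ on the window.

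Integrate by parts in $s$ in (8), using $\partial_s\log b=-y+O_\prec(y^{3/4})$ on the window. This gives $e\cdot\nabla f_0(x)=-(1+o(1))yf_0(x)$. Since $|e|\le C$, property 5 follows. Q.E.D.

### P.3 Removing the excess

**Lemma 4** For a suitable $M$ and large $R$, there is a $C^2$ density $f$ satisfying (1) such that $f/f_0\to1$ at infinity and
$$|q-q_0|\le1/R,\qquad|\partial^k(f-f_0)|\le R^{-10}f_0\quad(k\le2).$$

**Proof** Take an integer $N$ large in terms of $a$, and put
$$M=200N,\qquad Z_n=R^{(5/4)^n},\qquad\mu_n=Z_n^N,\qquad d_n(z)=\max(\langle z\rangle,Z_n)^{-M}.$$
The choice of $N$ ensures that the fixed powers of $Z_n$ arising below are at most $\mu_n^{0.01}$. All constants will be independent of $n$. Define the tube
$$T(z)=\{x:\operatorname{dist}(x,\Gamma_z)\le\langle z\rangle^{-a}/2\}.$$

We construct $f_n=f_0+\Delta(v_1+\dots+v_n)$, where $\Delta$ is the Laplacian, so that two conditions hold.

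**(A)** Each $v_i$ is a sum of at most $\mu_i$ smooth pieces. Each piece is supported in some $T(z_j)$ with $\langle z_j\rangle\le2Z_i/3$. Its derivatives of order $k$ are at most $C_k^*\varphi(z_j)\mu_i^{k-77}$, where $C_k^*$ depends only on fixed cutoff functions.

**(B)** $1/2\le E_n/d_n\le2\cdot4^M$.

For $n=0$, (A) is empty and (B) follows from Lemma 3.

*Step 1: consequences of (A).* Property 2 gives $|\partial^k\Delta v_i|\le\mu_i^{-70}f_0$ for $k\le2$. So $f_n$ is a positive probability density.

Suppose the line $u_\theta\cdot x=q_0(\theta,y)$ meets $T(z_j)$. By property 2, each side of it has $f_0$-probability at least $c\langle z_j\rangle^{-3a}\varphi(z_j)$. Hence
$$\varphi(z_j)\le C\langle z_j\rangle^{3a}\varphi(y).\tag{14}$$

Let $\mathcal Rv(\theta,t)$ denote the integral of $v$ over the line $u_\theta\cdot x=t$. By (A) and (14), at $t=q_0(\theta,y)$,
$$|\partial^k\mathcal Rv_i|\le C_k(Z_i\mu_i)^k\mu_i^{-75}\varphi(y),\qquad\mathcal Rv_i=0\ \text{ if }\langle y\rangle\ge3Z_i/4.\tag{15}$$

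The distribution function of the projection of $f_n$ is $F_n=F_0+\sum_{i\le n}\partial_t\mathcal Rv_i$. Only indices with $Z_i>\langle y\rangle$ contribute at level $y$. So $F_n-F_0$ and its first derivatives are $O(\langle y\rangle^{-70N}\varphi(y))$. Property 1 then gives
$$|q_n-q_0|+|\partial(q_n-q_0)|=O(\langle z\rangle^{-N}),\qquad c/2\le\partial_zq_n\le4.\tag{16}$$
Also, $q_n=q_0$ and $E_n=E_0$ for $\langle z\rangle\ge Z_n$. If $q_n(\theta,z)=q_0(\theta,y)$, then $\varphi(y)\asymp\varphi(z)$.

For the step from $n$ to $n+1$, write $Z=Z_{n+1}$, $\mu=\mu_{n+1}$ and $\Lambda=\mu^{0.85}$. Then
$$\mu_n=\mu^{0.8},\qquad d_n\le\mu^{-160},\qquad Z^{-M}=\mu^{-200}.$$
On $\langle z\rangle\le2Z$, property 1 and (15) give $|\partial^kF_n|\le C_kZ^{Ck}\mu_n^{k-1}\varphi(z)$ for $k\ge1$, while $\partial_tF_n\ge\varphi(z)/4$.

Rescale the variables by $\mu_n$ and differentiate $F_n(\theta,q_n)=\Phi(z)$. This gives $|\partial^kq_n|\le C_kZ^{C'k}\mu_n^{k-1}$, with $C'$ absolute. Hence
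$$|\partial^kq_n|\le C_k\mu^{0.81k-0.8}\qquad(k\ge1).\tag{17}$$

By (6), it follows that $|\partial^kE_n|\le C_k\mu^{0.81k+1}$. Apply (4) with $l=1/\Lambda$ and a sufficiently high derivative order, and use (B). We obtain
$$|\partial^kE_n|\le C_kd_n\Lambda^k\qquad\text{on }\langle z\rangle\le Z.\tag{18}$$

*Step 2: realising oscillatory line integrals.* Let
$$B(\theta,z)=\varphi(z)\sum_{1\le|l|\le4}a_l(\theta,z)e^{\mathrm il\mu z},\qquad|\partial^ka_l|\le C_k\mu^{-80}\Lambda^k.\tag{19}$$
Assume that $B$ is real, that $B(\theta+\pi,-z)=B(\theta,z)$, and that the $a_l$ are supported in $\langle z\rangle\le Z/2$. We construct $v$ satisfying (A) with $i=n+1$ such that
$$\mathcal Rv(\theta,q_n(\theta,z))-B(\theta,z)\ \text{ and its $z$-derivative are }O(\mu^{-300}\varphi(z)).\tag{20}$$

Take a smooth partition of unity $\psi_j(z)$ at scale $\mu^{-0.1}$, with centres $z_j$. At most $\mu$ of its members meet $\{\langle z\rangle\le Z/2\}$. For these, $\langle z_j\rangle\le2Z/3$, and $\varphi\asymp\varphi(z_j)$ on the support of $\psi_j$.

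Let $B^+$ be the part of (19) with $l>0$. Define $G_j$ by $G_j(\theta,q_n(\theta,z))=\psi_jB^+$. Its Fourier transform in $t$ is
$$\hat G_j(\theta,\zeta)=\sum_{l=1}^4\int e^{\mathrm i(l\mu z-\zeta q_n)}\psi_j\,\varphi\,a_l\,\partial_zq_n\,dz.$$
For $\zeta/\mu\notin[1/8,16/c]$, the $z$-derivative of the phase has modulus at least $c'(\mu+|\zeta|)$. By (17), each integration by parts gains a factor $\Lambda/(\mu+|\zeta|)$.

Fix $\omega\in C_c^\infty(0,\infty)$ equal to 1 on that interval, and put
$$U_j(x)=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^\infty e^{\mathrm i\zeta u_\theta\cdot x}\,\omega(\zeta/\mu)\,\hat G_j(\theta,\zeta)\,\zeta\,d\zeta\,d\theta.$$
The Fourier slice theorem says that $\mathcal RU(\theta,\cdot)$ has Fourier transform $\hat U(\zeta u_\theta)$. So, for every $m$, and also after one $t$-derivative,
$$\mathcal RU_j(\theta,t)=G_j(\theta,t)+G_j(\theta+\pi,-t)+O(\mu^{-m}\varphi(z_j)).\tag{21}$$

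For large $R$ we have $|\hat G_j|\le\mu^{-79}\varphi(z_j)$. Hence $|\partial^kU_j|\le C_k'\mu^{k-77}\varphi(z_j)$, with $C_k'$ depending only on $\omega$.

Next we localise $U_j$. Suppose that $d=\operatorname{dist}(x,\Gamma_{z_j})\ge\langle z_j\rangle^{-a}/4$. By (16) and property 1, $|x-x_n(\theta,z)|\ge d/2$ for all $\theta$ and all $z$ in the support of $\psi_j$.

Insert the formula for $\hat G_j$ into $U_j$ and set $\zeta=\mu\varsigma$. For fixed $z$, the phase in $(\varsigma,\theta)$ is $\mu\Psi$, where $\Psi=\varsigma(u_\theta\cdot x-q_n)$. Its gradient is
$$\nabla\Psi=\big(u_\theta\cdot(x-x_n),\ \varsigma\,u_\theta^\perp\cdot(x-x_n)\big).$$
Thus $|\nabla\Psi|\ge c'd$. By (17), $|\partial^k\nabla\Psi|\le C_kd\Lambda^k$ for $k\ge1$.

Each integration by parts in $(\varsigma,\theta)$ therefore gains $\Lambda/(\mu d)\le\mu^{-0.1}/(1+|x|)$. So at such points $U_j$ and $\nabla U_j$ are $O(\mu^{-m}(1+|x|)^{-m}\varphi(z_j))$ for every $m$.

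Take cutoffs $\chi_j$ supported in $T(z_j)$, equal to 1 where $d\le\langle z_j\rangle^{-a}/4$, and with derivatives of order $k$ bounded by $C_k\langle z_j\rangle^{ak}$. Then $v=\operatorname{Re}\sum_j\chi_jU_j$ satisfies (A).

Estimate (21) remains true with $\chi_jU_j$ in place of $U_j$. Its error now vanishes on lines that miss $T(z_j)$, because all three terms vanish there. On the other lines, (14) bounds $\varphi(z_j)$ by $\mu\varphi(z)$. Finally,
$$\operatorname{Re}\,[B^+(\theta,z)+B^+(\theta+\pi,-z)]=B(\theta,z).$$
Summing over $j$ proves (20).

*Step 3: choosing the oscillation.* Let $\chi(z)\in[0,1]$ be a fixed smooth function of $\langle z\rangle/Z$, equal to 1 for $\langle z\rangle\le Z/4$ and to 0 for $\langle z\rangle\ge Z/2$. Define
$$\Upsilon=\frac14\Big(\frac1{\partial_zq_n(\theta,z)}+\frac1{\partial_zq_n(\theta+\pi,z)}\Big),\qquad A=\chi\sqrt{\frac{2(E_n-\mu^{-200})}{\Upsilon}},$$
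$$\Theta=\cos\theta\cos\mu z+\sin\theta\cos2\mu z.$$
On the support of $\chi$, (B) gives $E_n-\mu^{-200}\ge d_n/4$. By (17) and (18), $|\partial^kA|\le C_k\mu^{-80}\Lambda^k$.

The functions $\Upsilon$ and $A$ are even in $z$ and $\pi$-periodic in $\theta$. The function $\Theta$ changes sign under $\theta\mapsto\theta+\pi$. Moreover, $\Theta^2-1/2$ contains only the $z$-frequencies $\mu,2\mu,3\mu,4\mu$.

We form an approximate antiderivative $B_1$ of $\varphi A\Theta$. Replace each of its terms $F(z)e^{\mathrm il\mu z}$ by
$$e^{\mathrm il\mu z}\sum_{k<k_0}(-1)^k(\mathrm il\mu)^{-k-1}F^{(k)}(z).$$
For a large fixed $k_0$, this gives $\partial_zB_1=\varphi A\Theta+O(\mu^{-300}\varphi)$. The function $B_1$ is odd in $z$ and changes sign under $\theta\mapsto\theta+\pi$.

Put
$$B=B_1+\varphi\,\Upsilon A^2(\Theta^2-\tfrac12).$$
This function meets the assumptions of Step 2. Let $v_{n+1}$ be the resulting $v$, and write $G=\mathcal Rv_{n+1}$.

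*Step 4: the new excess.* We use the variational formula of Rockafellar and Uryasev (2002):
$$L_n(\theta,z)=\min_t\mathcal L(t),\qquad\mathcal L(t)=t\bar\Phi(z)+\int(u_\theta\cdot x-t)_+f_n(x)\,dx.$$
Since $\int(u_\theta\cdot x-t)_+\Delta v=\mathcal Rv(\theta,t)$, we have $L_{n+1}=\min_t(\mathcal L+G)$. The function $\mathcal L+G$ is convex because $f_{n+1}>0$.

Let $\langle z\rangle\le Z$. At $t=q_n$ we have $\mathcal L'=0$ and $\mathcal L''=\varphi(z)/\partial_zq_n$. Within $1/\mu$ of this point, Step 1 gives $|\mathcal L'''|\le\mu\varphi(z)$ and $|G_t|+|G_{tt}|\le\mu^{-72}\varphi(z)$.

The minimiser therefore moves by $O(\mu^{-72})$. Taylor's formula yields
$$L_{n+1}=L_n+G-\frac{G_t^2\,\partial_zq_n}{2\varphi}+O(\mu^{-215}\varphi),$$
with $G$ and $G_t$ evaluated at $q_n$. By (20), $G_t\,\partial_zq_n=\varphi\,(A\Theta+O(\mu^{-158}))$. Hence
$$\frac{L_{n+1}-L_n}{\varphi}=\frac B\varphi-\frac{A^2\Theta^2}{2\partial_zq_n}+O(\mu^{-215}).$$

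Average this over $\theta$ and $\theta+\pi$. The term $B_1$ cancels, and so do the two terms $\Upsilon A^2\Theta^2$. What remains is
$$E_{n+1}=E_n-\tfrac12\Upsilon A^2+O(\mu^{-215})=(1-\chi^2)E_n+\chi^2\mu^{-200}+O(\mu^{-215}).$$

On $\langle z\rangle\le Z$ we have $d_{n+1}=\mu^{-200}$. Wherever $\chi<1$ in this range, $\langle z\rangle\ge Z/4\ge Z_n$. There $E_n=E_0$, which lies between $\frac34\mu^{-200}$ and $\frac54\,4^M\mu^{-200}$. On $\langle z\rangle\ge Z$ we have $E_{n+1}=E_0$. This proves (B) for $n+1$.

*Step 5: the limit.* The bound $|\partial^k\Delta v_i|\le\mu_i^{-70}f_0$ shows that $f_n$ converges, in $L^1$ and locally in $C^2$, to a density $f$ with the stated derivative bounds. Each $v_i$ has compact support, so the same bound gives $f/f_0\to1$ at infinity.

The quantiles converge, and (16) gives $|q-q_0|\le1/R$. By dominated convergence in (6), $E=\lim E_n$. This limit is zero by (B), so (1) holds. Q.E.D.

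### P.4 Proof of Theorem 3

Take $f$ from Lemma 4. It satisfies N1. Property 4 gives the asymptotics of $\log f$ and, for large $R$, the bound on the marginal quantiles.

By property 5 and Lemma 4, $f$ has no critical point on $|x|\ge R/2$, and $\log f$ is strictly concave on $|x|\le R/2$. Since $f$ attains its maximum, it has exactly one critical point. Q.E.D.

### P.5 Attainment in Theorem 2 and Corollary 1

Put $x_*=(2\cos\gamma-1)/\cos\alpha$, which lies in $(0,2)$. Let $K_*$ be the Reuleaux triangle with vertices $(x_*,0)$ and $(x_*-\sqrt3,\pm1)$, that is, the intersection of the three discs of radius 2 centred at these points. It contains the origin in its interior.

If $\alpha\le\pi/6$, then $h_{K_*}(\pm\alpha)=x_*\cos\alpha=1$. Otherwise,
$$h_{K_*}(\pm\alpha)=(x_*-\sqrt3)\cos\alpha-\sin\alpha+2=1.$$

For $t\in[0,1]$, the set $K=tK_*+(1-t)(-K_*)$ satisfies the assumptions of Theorem 3. It is symmetric about the horizontal axis, so $S(K)=h_K(0)\cos\alpha$. As $t$ varies, $S(K)$ covers $[\sqrt{\eta_{\min}},\sqrt{\eta_{\max}}]$. Also, $S(K)+S(-K)=2\cos\alpha$.

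The minimum of $\|x\|_K$ on the wedge $\{u_\alpha\cdot x\ge1,\ u_{-\alpha}\cdot x\ge1\}$ is $1/S(K)$. For the density of Theorem 3, the marginal thresholds are $z+O(1)$. Integrating it over the exceedance region gives
$$\log J(\bar\Phi(z))\sim-\frac{z^2}{2S(K)^2}.$$
Thus $\eta^+=S(K)^2$. In the same way, $\eta^-=S(-K)^2$. Q.E.D.

### P.6 Proof of Theorem 1(b)

The Gaussian pair gives $\lambda=0$. For the other values, apply the construction to $K_*$, with $\sigma_*\ge0$ to be chosen.

Here $\alpha<\pi/6$. For large $s$, the function $h^s$ is linear in $u_\theta$ on $|\theta|\le\pi/6-1/\log s$ and equals 1 at $\pm\alpha$. On this arc $r=0$ and $P(w,s)=s(1/\cos\alpha,0)$, so $u_{\pm\alpha}\cdot P(w,s)=s$.

Consider the window of Lemma 3 for $\theta=\pm\alpha$ and $y=t\to\infty$. As shown in Step 5 of that lemma, $r(w,s)<1/2$ on the window. So $\beta=\beta_0=0$ there. By (7), the window also lies in $|w|\le\pi/6+o(1)$.

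By (10), a set of angles of length $o(1)$ within the window contributes $o(e^{-t^2/2})$. Hence, under $f_0$,
$$P(X_j>t)=\tfrac16P\big(\mathsf S+\sigma(\mathsf S)N_j>t\big)+o(e^{-t^2/2}),$$
$$P(X_1>t,X_2>t)=\tfrac16P\big(\mathsf S+\sigma(\mathsf S)\min(N_1,N_2)>t\big)+o(e^{-t^2/2}).$$
Here $\mathsf S$ has density $se^{-s^2/2}$, and $(N_1,N_2)$ is an independent standard normal pair with correlation $\rho$.

Substitute $s=t+x/t$, and use $t\sigma(s)\to\sigma_*$ and dominated convergence by (10). After multiplication by $6e^{t^2/2}$, the two probabilities tend respectively to
$$\mathbb E\,e^{\sigma_*N_1}=e^{\sigma_*^2/2},\qquad \mathbb E\,e^{\sigma_*\min(N_1,N_2)}=2e^{\sigma_*^2/2}\,\bar\Phi(\sigma_*\sin\alpha).$$

Since $f/f_0\to1$ at infinity, the same limits hold under $f$. The two marginal tails are asymptotically equal, so $\lambda$ is the ratio of these limits:
$$\lambda=2\bar\Phi(\sigma_*\sin\alpha).$$
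This has the form found by Hüsler and Reiss (1989). As $\sigma_*$ ranges over $[0,\infty)$, it takes every value in $(0,1]$. Q.E.D.

## Appendix T: Tables

**Table 1.** Tail dependence compatible with N1–N2.

| $\rho$ | $\eta_{\min}$ | Gaussian $\eta$ | $\eta_{\max}$ | Possible $\lambda$ |
|---:|---:|---:|---:|:---|
| $-0.50$ | 0.072 | 0.250 | 0.536 | $0$ |
| $0$ | 0.233 | 0.500 | 0.868 | $0$ |
| $0.25$ | 0.359 | 0.625 | 0.964 | $0$ |
| $0.50$ | 0.536 | 0.750 | 1 | $0$; positive values undecided |
| $0.75$ | 0.758 | 0.875 | 1 | all of $[0,1]$ |
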